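# The Communication Complexity of Feature Selection in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, several parties each hold $d$ features of the same samples, and a server holds the labels. We characterize the communication needed to identify the significant features, for every fixed generating model. The spurious features may be correlated with the significant ones in an unknown way. Each model has a critical correlation level $\Lambda^*\in[0,\infty]$, given by a single-letter formula. Below this level, $\Theta(\log d)$ bits are necessary and sufficient, and one protocol achieves this for all models. At or above it, every protocol needs $\Omega(d)$ bits, even with unlimited samples, rounds and computation. Sending the raw data is then optimal up to a logarithmic factor. We also classify server architectures, with no assumption on the feature distribution. For each continuous fusion head, training either costs a number of bits nearly linear in the pseudo-dimension of the local models, or can cost exponentially many. Linear heads are of the first kind. A hidden layer with two ReLU units can already be of the second.

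## 1. Introduction

Vertical federated learning (VFL) lets organizations that record different attributes of the same individuals train a joint predictor. Each party maps its features to an embedding, and a server combines the embeddings through a *fusion head*. Often only a few of the available features matter. Finding them improves generalization and makes the model easier to interpret.

The obstacle is that a feature may reveal its relevance only in combination with features stored elsewhere. Castiglia et al. (2023) asked for a VFL feature selection method that is both provably correct and communication-efficient. Their method, LESS-VFL, saves communication in experiments. Its analysis, however, starts from an exact minimizer of the joint empirical risk, and the cost of computing that minimizer is not bounded.

Suppose a fixed number of features are significant. Then $O(\log d)$ samples identify them, so the parties can always succeed by sending $O(d\log d)$ bits of raw data. The answer itself is only $O(\log d)$ bits long. This leads to our question: *For which generating models, and which server architectures, can features be selected with substantially less communication than it takes to send the data?*

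**Related Work.** The analysis of LESS-VFL builds on the centralized consistency theory of Dinh & Ho (2020). The closest bit bounds for vertically split data concern linear statistics: correlations (Hadar et al., 2019), sparse covariances (Tan & Han, 2026), and well-conditioned sparse linear regression (Chen & Zhang, 2026). Braverman et al. (2016) and Dagan & Shamir (2018) prove lower bounds for sparse problems in which the samples are split. For sparse functions of independent coordinates, the leap exponent characterizes statistical query complexity (Abbe et al., 2023; Joshi et al., 2024). Our criterion has a similar staircase form when the spurious features are independent noise. Correlation introduces an auxiliary variable, much as in the common information of Wyner (1975).

The closest positive result is that of Collina et al. (2025). They show that exchanging calibrated predictions competes with a joint model class under a weak-learning condition, which they verify for additive classes. The positive half of our classification of heads follows this approach, and our condition is a qualitative, realizable relative of theirs. What is new there is the converse: when the condition fails, no protocol is efficient.

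Several of our tools are established. Our subroutine is boosting by branching programs (Mansour & McAllester, 2002; Kalai, 2004), used as in multicalibration (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023). Finding relevant variables one at a time appears in Mossel et al. (2004), and pruning a greedy superset appears in Bresler (2015). Our lower bounds adapt the rectangle and information arguments for set disjointness (Babai et al., 1986; Bar-Yossef et al., 2004).

*Table 1. Guarantees for $M$ parties, $d$ features per party and $N$ samples.*

| Work | Task | Models | Communication |
|---|---|---|---|
| Castiglia et al. (2023) | Shrinking spurious weights | Analytic networks | Not bounded |
| Chen & Zhang (2026) | Rate-optimal estimation | Sparse linear | $\Theta(MN\log N)$ |
| Collina et al. (2025) | Prediction | Weak-learning condition | Dimension-free upper bound |
| Theorem 4.4 | Exact selection | Every generating model | $\Theta(\log d)$ or $\tilde\Theta(d)$, exact criterion |
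| Theorem 4.5 | Sparse prediction | Every continuous head | Nearly linear or exponential in the pseudo-dimension, exact criterion |

**Contributions.**

- We formulate VFL feature selection as a communication problem with correlated spurious features (Section 2).
- We give a three-stage protocol that does not need to know the generating model (Section 3).
- We prove that it uses $O(\log d)$ bits whenever any protocol uses $o(d)$ bits, and we determine exactly when this happens. We also characterize the fusion heads that are efficient under every feature distribution (Section 4).
- We compute the threshold in examples, and show that it is positive and finite on an open set of models (Section 5).

## 2. Problem Formulation and Background

There are $M\ge2$ parties and a server. They receive $N$ i.i.d. copies of $(X,Y)$, where $X=(X_1,\dots,X_M)$. Party $m$ sees $X_m\in\mathbb R^d$, and the server sees $Y\in\mathbb R$. For a set $A$ of features, $X_A$ is the corresponding subvector, and $X_{-j}$ omits feature $j$.

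A *protocol* is any randomized interactive procedure in which the participants write bits on a shared blackboard. Its cost is the maximum number of bits written. Relaying the messages through the server multiplies the cost by at most $M$. Each participant's output may depend on its own data, the transcript and the random coins. All random variables take values in standard Borel spaces, and function classes satisfy the usual measurability conditions.

**Definition 2.1.** A *generating model* is a law $P$ of $(Z,Y)\in\mathbb R^s\times\mathbb R$, with $s\ge1$, together with a partition $S=S_1\cup\dots\cup S_M$ of the coordinates of $Z$ among the parties. Every $j\in S$ must be *significant*: $Y$ is not conditionally independent of $Z_j$ given $Z_{-j}$. We write $\mu$ for the law of $Z$.

For example, let $Y=f(Z)+\xi$ with independent Gaussian noise $\xi$, a continuous network $f$, and a positive feature density on an open box. Then this is the notion of significance used by Castiglia et al. (2023).

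We measure dependence by the symmetrized mutual information
$$J(Z;V)=\mathrm{KL}(P_{ZV}\,\|\,P_Z\otimes P_V)+\mathrm{KL}(P_Z\otimes P_V\,\|\,P_{ZV}).$$
It is measured in nats and satisfies the data processing inequality.

**Definition 2.2.** For $0\le\Lambda<\infty$, the class $\mathcal D_d(P,\Lambda)$ consists of all laws of $(X,Y)$ with the following properties.

1. The coordinates of $Z_{S_m}$ occupy unknown positions in $X_m$, and $(Z,Y)\sim P$.
2. The vector $V$ of all remaining, *spurious* features satisfies $V\perp Y\mid Z$ and $J(Z;V)\le\Lambda$.

The spurious features may depend on each other arbitrarily. The case $\Lambda=0$ corresponds to appending noise features to a dataset. For jointly Gaussian features, $J(Z;V)=\sum_i\rho_i^2/(1-\rho_i^2)$, where the $\rho_i$ are the canonical correlations between $Z$ and $V$. This is at most $s$ divided by the smallest eigenvalue of the correlation matrix, whatever the value of $d$.

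We identify $S$ with the set of its positions. Let $\mathrm{CC}_d(P,\Lambda)$ be the least cost of a protocol in which, for every law in $\mathcal D_d(P,\Lambda)$, all parties output their sets $S_m$ with probability at least $2/3$. The protocol may depend on $P$ and $\Lambda$, and may use any number of samples.

For a finitely valued $T$ with one-hot encoding $\mathbf e_T$, define the squared-loss Bayes risk and the *gain* from an additional variable $C$:
$$R(T\mid W)=\mathbb E\|\mathbf e_T-\mathbb E[\mathbf e_T\mid W]\|^2,$$
$$G(T;C\mid W)=R(T\mid W)-R(T\mid W,C)=\mathbb E\big\|\mathbb E[\mathbf e_T\mid W,C]-\mathbb E[\mathbf e_T\mid W]\big\|^2.$$
Hats denote the same quantities under the empirical distribution. For a random vector $g$, we write $\operatorname{Var}(g)=\mathbb E\|g-\mathbb Eg\|^2$. The probability simplex in $\mathbb R^k$ is $\Delta_k$.

**Why not screen locally?** Each party could keep the features that predict the label on their own. This can miss a significant feature that acts only through an interaction. It can also keep $\Omega(d)$ spurious features that are correlated with a significant one. Our protocol handles the first problem by adding discovered features to the prediction target. It handles the second by conditioning on a shared summary of what has been sent.

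## 3. Algorithm

The building block is Algorithm 1. Its input is a $[k]$-valued target $T$ whose sample values are public, a threshold $\tau\in(0,1)$, and classes $\mathcal C_m$ of *tests*. A test in $\mathcal C_m$ is a $[q]$-valued function of $X_m$. Fix a set $\mathcal N\subset\Delta_k$ of size $r\le(4/\sqrt\tau)^k$ such that every point of $\Delta_k$ is within squared distance $\tau/2$ of $\mathcal N$. Put $L=\lceil2/\tau\rceil$.

> **Algorithm 1: Screen**
>
> 1. Initialize the summary $W$ to a fixed point of $\mathcal N$.
> 2. Each party announces whether it has a test $c$ with $\hat G(T;c\mid W)>\tau$. If none does, return $W$.
> 3. The first such party *accepts* one such test and writes its $N$ sample values.
> 4. Everyone replaces $W$ by the point of $\mathcal N$ nearest to $\hat{\mathbb E}[\mathbf e_T\mid W,c]$. Go to step 2.

Empirical conditional means are set to a fixed point of $\mathcal N$ on unobserved values. The output $W$ is therefore a function of the accepted tests that is defined on all inputs.

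The full protocol takes the sparsity $s$ and a resolution $n$. Let $[x]_n$ be the cell containing $x$ when $\mathbb R$ is divided into $(-\infty,-n)$, $[n,\infty)$, and dyadic intervals of length $2^{-n}$. We apply this map to vectors coordinatewise. Set
$$k=q=(n2^{n+1}+2)^s,\qquad \tau=\tau_n=\frac{4^{-n}}{2k},\qquad T_U=([Y]_n,[X_U]_n).\tag{1}$$

**Stage 1 – Label Broadcast.** The server writes $[Y]_n$ for every sample.

**Stage 2 – Branching.** The parties grow a tree whose nodes are feature sets, starting from $\emptyset$. At a node $U$ with $|U|<s$, they run Screen with target $T_U$. The tests of party $m$ are the maps $[X_A]_n$, where $A$ consists of at most $s$ of its features and $A\cap U=\emptyset$. A party that accepts a test also writes $A$. The children of $U$ are the sets $U\cup\{j\}$, where $j$ is read by a test accepted at $U$. Their targets are already public.

**Stage 3 – Feature Selection.** Among the nodes $A$ of size $s$, the parties output one that minimizes the empirical version $\hat\Phi_n(A)$ of
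$$\Phi_n(A)=\sum_{i=1}^n2^{-i}R([Y]_i\mid[X_A]_n).$$
This stage requires no communication.

**Algorithm Cost.** Screen accepts at most $L$ tests (Lemma 4.6), so each node has at most $sL$ children. The protocol therefore costs
$$O\big((sL)^s(M+N\log q+s\log d)\big)\tag{2}$$
bits. Nodes at the same depth can run in parallel, which gives $O(sL)$ rounds.

**Privacy and Computation.** The protocol publishes quantized labels and a bounded number of quantized columns, so we make no privacy claim. Each local search ranges over $O(d^s)$ subsets. Even with one party the task includes learning juntas, for which no $d^{o(s)}$-time algorithm is known.

## 4. Theoretical Analysis

We first define the obstruction to efficient selection.

**Definition 4.1.** A *mask* for $P$ is a pair $(U,W)$, where $U\subsetneq S$ and $W$ is a random variable with $W\perp Y\mid Z$, such that
$$Z_{S_m\setminus U}\ \perp\ (Y,Z_U)\ \mid\ W\qquad\text{for every party }m.$$
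The *critical correlation* of $P$ is
$$\Lambda^*(P)=\inf\{J(Z;W):(U,W)\text{ is a mask for }P\}\in[0,\infty].$$

Think of $U$ as the features found so far. Given $W$, the remaining significant features of any one party look like noise. Their relevance is visible only across parties.

Our second result fixes the architecture and leaves the feature distribution arbitrary.

**Assumption 4.2.** The label lies in $[k]$, and
$$\mathbb E[\mathbf e_Y\mid X]=g(H),\qquad H=(H_1,\dots,H_M),\qquad H_m=h_m(X_m).$$
The head $g:\mathcal E_1\times\dots\times\mathcal E_M\to\Delta_k$ is continuous, and each $\mathcal E_m\subset\mathbb R^\ell$ is compact. The unknown $h_m$ belongs to a known class $\mathcal H_m$ of maps from party $m$'s feature domain to $\mathcal E_m$. Each member of $\mathcal H_m$ reads a specified set of at most $s$ features. Each output coordinate of $\mathcal H_m$ has pseudo-dimension at most $D$, where $D\ge2$.

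**Definition 4.3.** The head $g$ *conceals* if some law $Q$ of $H$ has $\operatorname{Var}_Q(g)>0$ while $\mathbb E_Q[g(H)\mid H_m]$ is almost surely constant for every $m$.

### 4.1 Main Results

**Theorem 4.4 (Sharp threshold).** *Fix any generating model $P$ and any $0\le\Lambda<\infty$.*

*(i) If $\Lambda<\Lambda^*(P)$, then*
$$\mathrm{CC}_d(P,\Lambda)=\Theta(\log d).$$
*For every $n\ge n_0(P,\Lambda)$, the protocol of Section 3 outputs $S$ with probability at least $1-\delta$. It uses $O(\log(d/\delta))$ samples and bits, and $O(1)$ rounds. The constants in these three bounds depend only on $n$, $s$ and $M$.*

*(ii) If $\Lambda\ge\Lambda^*(P)$ and $p=\lfloor d/s\rfloor\ge6$, then*
$$\frac{p}{2M}\le\mathrm{CC}_d(P,\Lambda)\le O(d\log d).$$
*Moreover, there is a distribution over instances in which one party has $p$ designated features, exactly one of them significant, with the following property. In any $B$-bit protocol, the probability that this party keeps the significant feature exceeds the expected fraction of designated features it keeps by at most $\sqrt{2MB/p}$.*

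No intermediate growth rate occurs. At or above the threshold, $o(d)$ bits do asymptotically no better than keeping the designated features at random.

The protocol depends on $P$ only through $s$ and $n_0$. If $n$ grows slowly with $d$, it succeeds for all large $d$ in every instance of case (i). The price is an arbitrarily slowly growing factor in the cost.

**Theorem 4.5 (Classification of heads).** *Suppose Assumption 4.2 holds.*

*(i) Suppose $g$ does not conceal. For every $\varepsilon\in(0,1)$ there is $C=C(g,\varepsilon)$ such that the following holds for every feature distribution, with $N=\lceil C(D\log D+\log(1/\delta))\rceil$ samples and probability at least $1-\delta$.*

- *A protocol with at most $CN$ bits and $C$ rounds finds $\hat f$ with $\mathbb E\|\hat f(X)-g(H)\|^2\le\varepsilon$. This predictor reads at most $Cs$ features and takes at most $C$ bits to evaluate.*
- *Let $S$ be the set of features read by $h_1,\dots,h_M$. If $R(Y\mid X_{-j})\ge R(Y\mid X)+4\varepsilon$ for all $j\in S$, then $CsN$ bits suffice to recover $S$ exactly.*

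*The linear head $g(H)=\operatorname{softmax}(\sum_mH_m)$, with $\mathcal E_m=[-b,b]^k$ and $b\ge1$, does not conceal. For fixed $k$, its constant $C$ is polynomial in $Mb/\varepsilon$.*

*(ii) Suppose $g$ conceals under $Q$. Let $v=\operatorname{Var}_Q(g)$ and $p=\lfloor d/\ell\rfloor\ge4$. There are classes of coordinate projections, with $D\le\log_2p$, such that every protocol using $B$ bits in total to train and make one fresh prediction $\hat f$ satisfies*
$$\mathbb E\|\hat f-g(H)\|^2\ge v-\sqrt{2MB/p}$$
*on some instance. A constant predictor has error $v$ on that instance.*

In Theorem 4.5 the sparsity and the network size may grow with $d$. ReLU networks with $w$ weights and depth $\lambda$ on any $s$ of the $d$ inputs have $D=O(w\lambda\log w+s\log d)$. This follows from Bartlett et al. (2019) and a union over input sets. The weights of a linear server can be absorbed into the local networks. Part (i) therefore covers deep local networks with bounded outputs and a linear server, the type of architecture used in the experiments of Castiglia et al. (2023). Its bound counts all training communication.

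### 4.2 Proof Sketch

The proof of Theorem 4.4 has four steps.

(a) When Screen stops, no local test has a large population gain.

(b) Approximate masks converge to exact masks.

(c) Stage 3 recognizes $S$ if it appears in the tree.

(d) An exact mask hides significant features among decoys.

Complete proofs are in the appendices. We begin with (a).

**Lemma 4.6.** *Screen accepts at most $L$ tests. Let $\mathcal T$ be a finite family of targets, and suppose $\mathcal C=\bigcup_m\mathcal C_m$ has at most $\Gamma$ distinct restrictions to any $2N$ points. Suppose*
$$N\ge128\,\tau^{-2}\ln\big(4|\mathcal T|\,\Gamma^{L+1}r^{rqL}2^{krq}/\delta\big).\tag{3}$$
*With probability at least $1-\delta$, the following hold simultaneously for every $T\in\mathcal T$ and every output $W$ of Screen run on $T$ with subclasses of the $\mathcal C_m$.*

1. *If $T'$ and $W'$ are functions of $(T,W,c)$ for some $c\in\mathcal C$, then $|\hat R(T'\mid W')-R(T'\mid W')|\le\tau/2$.*
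2. *Every test $c$ allowed in the run satisfies $G(T;c\mid W)\le2\tau$.*
3. *The predictor $\hat f=\hat{\mathbb E}[\mathbf e_T\mid W]$ satisfies $\mathbb E\|\mathbf e_T-\hat f\|^2\le R(T\mid W)+\tau$.*

Population quantities here treat the learned $W$ as a fixed function of a fresh sample. Suppose a run at $U\subsetneq S$ reads only spurious features. Then $J(Z;W)\le\Lambda$, and part 2 says that $(U,W)$ is almost a mask. Step (b) rules this out below the threshold.

**Lemma 4.7.** *Let $\Lambda<\infty$. Suppose that for infinitely many $n$ there are $U_n\subsetneq S$ and $W_n$ with $W_n\perp Y\mid Z$, $J(Z;W_n)\le\Lambda+1/n$, and*
$$G\big(([Y]_n,[Z_{U_n}]_n);\,[Z_{S_m\setminus U_n}]_n\mid W_n\big)\le2\tau_n\quad\text{for all }m.$$
*Then $P$ has a mask with $J(Z;W)\le\Lambda$. In particular, the infimum defining $\Lambda^*(P)$ is attained when it is finite.*

So every node $U\subsetneq S$ has a child contained in $S$, and the tree reaches $S$. Step (c) singles out this node.

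**Lemma 4.8.** *For every $P$ and $\Lambda<\infty$ there are $\beta>0$ and $n_1$ with the following property. For all $n\ge n_1$, all $d$, and all laws in $\mathcal D_d(P,\Lambda)$, we have $\Phi_n(A)\ge\Phi_n(S)+\beta$ whenever $A\not\supseteq S$.*

For (d), let $\Xi$ be side information known to everyone, including all coins and the server's input. Given $\Xi$, fix laws $\nu_1,\dots,\nu_M$ and any coupling of them. Party $m$ holds $\mathbf X_m=(\mathbf X_{m,1},\dots,\mathbf X_{m,p})$. Let $\sigma$ be uniform on $[p]^M$ and independent of $\Xi$. We compare two experiments, both described conditionally on $(\Xi,\sigma)$.

- In the *null* experiment, all blocks are independent and $\mathbf X_{m,i}\sim\nu_m$.
- In the *planted* experiment, $(\mathbf X_{m,\sigma_m})_m$ is instead drawn from the coupling, independently of the other blocks.

**Lemma 4.9.** *Let $\Pi$ be the transcript of a $B$-bit protocol. For each $m$, the null and planted laws of $(\Xi,\sigma,\Pi,\mathbf X_m)$ are within total variation distance $\sqrt{MB/(2p)}$.*

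The bound does not depend on the coupling, so additional samples do not help. Given a mask, we draw decoys from the law of $Z_{S_m\setminus U}$ given $W$. However many decoys there are, they reveal no more about $Z$ than $W$ does. This is why the upper and lower bounds meet at the same value $\Lambda^*$.

## 5. Examples

We now evaluate both criteria. The proofs are in Appendix D. Throughout, $\xi$ is independent Gaussian noise.

**Proposition 5.1.**

*(a) (Linear servers.) Let each $h_m(Z_{S_m})$ be square integrable. If $Y=\sum_mh_m(Z_{S_m})+\xi$, or if $Y$ is drawn from $\operatorname{softmax}(\sum_mh_m(Z_{S_m}))$, then $\Lambda^*=\infty$.*

*(b) (A hard network.) Let two parties hold independent uniform features $Z_1,Z_2\in(0,1)$. If $Y=\cos(2\pi(Z_1+Z_2))+\xi$, then $\Lambda^*=0$.*

*(c) (An explicit transition.) Let $A_1,Z_3$ be uniform signs with correlation $\rho\in[0,1)$. Let $A_2,Z_2$ be further independent uniform signs. Party 1 holds $Z_1=(2+A_1)A_2$, and party 2 holds $Z_2,Z_3$. If $Y=2Z_3+\operatorname{sign}(Z_1)Z_2+\xi$, then*
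$$\Lambda^*=2\sqrt\rho\,\operatorname{artanh}\sqrt\rho.$$

*(d) (Stability.) Among models with a binary label and one binary feature at each of two parties, $0<\Lambda^*<\infty$ on a nonempty open set.*

In the hard instance for (b), all features are i.i.d. uniform and the network is analytic. It therefore meets the assumptions of Castiglia et al. (2023), and those assumptions alone cannot yield selection with $o(d)$ bits. Parts (a) and (c) show that $\Lambda^*$ takes every value in $[0,\infty]$. By (d), hardness under correlated spurious features can survive all small perturbations of the model.

**Proposition 5.2.** *Let $k=2$, let every $\mathcal E_m$ be finite, and let $g_1$ be the first coordinate of $g$. Then $g$ does not conceal if and only if for every $c\in\mathbb R$ there are functions $u_m:\mathcal E_m\to\mathbb R$ such that*
$$\{h:g_1(h)>c\}=\Big\{h:\sum_mu_m(h_m)>0\Big\}.$$

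For discrete embeddings and binary labels, the efficient heads are thus exactly those whose decision regions become linear after each party re-encodes its own embedding. A sigmoid applied to $|H_1+H_2|$ needs only two hidden ReLU units. It conceals, as the uniform law on $\{\pm1\}^2$ shows.

## 6. Conclusion

For every generating model, vertical feature selection takes either $\Theta(\log d)$ or $\tilde\Theta(d)$ bits, and the critical correlation $\Lambda^*$ decides which. Without distributional assumptions, communication-efficient training is possible exactly for the heads that do not conceal.

Three questions remain open. The bounds at and above the threshold differ by a factor of $\log d$. The resolution $n_0$ in Theorem 4.4 comes from compactness, and we do not know how the cost grows as $\Lambda$ approaches $\Lambda^*$. We also do not determine the optimal number of rounds.

## References

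Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*, 2023.

Babai, L., Frankl, P., and Simon, J. Complexity classes in communication complexity theory. *FOCS*, 1986.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

Braverman, M., Garg, A., Ma, T., Nguyen, H., and Woodruff, D. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

Bresler, G. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

Castiglia, T., Zhou, Y., Wang, S., Kadhe, S., Baracaldo, N., and Patterson, S. LESS-VFL: Communication-efficient feature selection for vertical federated learning. *ICML*, 2023.

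Chen, Z. and Zhang, W. Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417, 2026.

Collina, N., Globus-Harris, I., Goel, S., Gupta, V., Roth, A., and Shi, M. Collaborative prediction: Tractable information aggregation via agreement. Preprint, 2025.

Dagan, Y. and Shamir, O. Detecting correlations with little memory and communication. *COLT*, 2018.

Dinh, V. and Ho, L. S. T. Consistent feature selection for analytic deep neural networks. *NeurIPS*, 2020.

Elgot, C. Truth functions realizable by single threshold organs. *Symp. Switching Circuit Theory and Logical Design*, 1961.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. Multicalibration as boosting for regression. *ICML*, 2023.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. Communication complexity of estimating correlations. *STOC*, 2019.

Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

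Joshi, N., Misiakiewicz, T., and Srebro, N. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622, 2024.

Kalai, A. Learning monotonic linear functions. *COLT*, 2004.

Mansour, Y. and McAllester, D. Boosting using branching programs. *J. Comput. Syst. Sci.*, 2002.

Mossel, E., O'Donnell, R., and Servedio, R. Learning functions of $k$ relevant variables. *J. Comput. Syst. Sci.*, 2004.

Tan, J. Y. and Han, G. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124, 2026.

Vapnik, V. and Chervonenkis, A. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

Wyner, A. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## Appendix A. Proofs of the Lemmas

We use the following consequence of data processing. For probability measures $Q,Q'$ and an event $E$,
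$$\mathrm{KL}(Q\|Q')\ge Q(E)\ln\frac1{Q'(E)}-\ln2.\tag{4}$$

### A.1 Proof of Lemma 4.6

Suppose that accepting $c$ changes the summary from $W$ to $W^+$. Then $W^+$ is a function of $(W,c)$ within squared distance $\tau/2$ of $\hat{\mathbb E}[\mathbf e_T\mid W,c]$. By orthogonality,
$$\hat R(T\mid W^+)\le\hat{\mathbb E}\|\mathbf e_T-W^+\|^2\le\hat R(T\mid W,c)+\frac\tau2<\hat R(T\mid W)-\frac\tau2.$$
Since $\hat R\in[0,1]$, at most $L$ tests are accepted.

Every possible output therefore has the form $W_L$, where $W_0$ is fixed and $W_{t+1}=\psi_t(W_t,c_t)$, with $c_t\in\mathcal C$ and $\psi_t:\mathcal N\times[q]\to\mathcal N$. Shorter runs are included by taking $\psi_t(w,\cdot)=w$. Consider all events $\{(T,W_L,c)\in E\}$ with $T\in\mathcal T$, $c\in\mathcal C$ and $E\subseteq[k]\times\mathcal N\times[q]$. On any $2N$ points they induce at most
$$\Gamma'=|\mathcal T|\,\Gamma^{L+1}r^{rqL}2^{krq}$$
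patterns.

The inequality of Vapnik & Chervonenkis (1971) states that, for $N\alpha^2\ge2$, some event in such a family has empirical error above $\alpha$ with probability at most $4\Gamma'e^{-N\alpha^2/8}$. Take $\alpha=\tau/4$. By (3), with probability at least $1-\delta$, the empirical and population laws of every triple $(T,W_L,c)$ are within total variation distance $\tau/4$.

The squared loss of a simplex-valued predictor lies in $[0,2]$. If the loss is a function of one such triple, its empirical and population means thus differ by at most $\tau/2$. Minimizing over predictors gives part 1. Part 2 follows from the stopping rule and two uses of part 1. Finally,
$$\mathbb E\|\mathbf e_T-\hat f\|^2\le\hat R(T\mid W)+\tau/2\le R(T\mid W)+\tau,$$
which is part 3. ∎

### A.2 Proof of Lemma 4.7

Pass to a subsequence on which $U_n=U$ is constant. Fix a Borel version $\kappa(dy\mid z)$ of the law of $Y$ given $Z$. For a law $Q$ on $\mathbb R^s$, let $Q\kappa$ be the induced law of $(Z,Y)$, and put
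$$\mathcal J(Q)=\mathrm{KL}(Q\|\mu)+\mathrm{KL}(\mu\|Q).$$
Let $Q_n$ be the conditional law of $Z$ given $W_n$, viewed as a random probability measure. Then $\mathbb EQ_n=\mu$ and $\mathbb E\mathcal J(Q_n)=J(Z;W_n)$. Since $W_n\perp Y\mid Z$, the law of $(Z,Y)$ given $W_n$ is $Q_n\kappa$.

*Small conditional covariances.* Fix $m$ and a resolution $i$. Let $E$ be an event determined by $([Y]_i,[Z_U]_i)$, and let $E'$ be an event determined by $[Z_{S_m\setminus U}]_i$. Over all $m$ and $i$, there are countably many such pairs. Define
$$\gamma_{E,E'}(Q)=Q\kappa(E\cap E')-Q\kappa(E)\,Q\kappa(E').$$
The quantizers are nested, and the target at resolution $n$ takes at most $k$ values. For $n\ge i$, Cauchy–Schwarz and (1) therefore give
$$\mathbb E|\gamma_{E,E'}(Q_n)|\le\mathbb E\big|\Pr(E\mid W_n,[Z_{S_m\setminus U}]_n)-\Pr(E\mid W_n)\big|\le\sqrt{2k\tau_n}=2^{-n}.\tag{5}$$

*A limit.* Random probability measures with a common mean are tight for the weak topology. By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and realize the $Q_n$ on one probability space so that $Q_n\to Q$ weakly, almost surely. Then $\mathbb EQ=\mu$. The functional $\mathcal J$ is weakly lower semicontinuous, so Fatou's lemma gives
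$$\mathbb E\mathcal J(Q)\le\mathbb E\liminf_n\mathcal J(Q_n)\le\Lambda.\tag{6}$$
The bounds in (5) are summable. Hence, almost surely, $\gamma_{E,E'}(Q_n)\to0$ for all pairs $(E,E')$.

*Independence in the limit.* Fix an outcome at which these convergences hold and $\liminf_n\mathcal J(Q_n)<\infty$. Along a further subsequence, $\mathrm{KL}(Q_n\|\mu)$ and $\mathrm{KL}(Q\|\mu)$ are bounded by a constant. By (4), these measures give uniformly small mass to sets of small $\mu$-measure.

By Lusin's theorem, a bounded Borel function $\varphi$ agrees with a continuous function of the same bound outside a set of arbitrarily small $\mu$-measure. It follows that $\int\varphi\,dQ_n\to\int\varphi\,dQ$ along this subsequence. Each of the three probabilities in $\gamma_{E,E'}$ is such an integral, so $\gamma_{E,E'}(Q)=0$. The events $E$ and the events $E'$ form algebras that generate the relevant $\sigma$-fields. Thus $Z_{S_m\setminus U}$ and $(Y,Z_U)$ are independent under $Q\kappa$, for every $m$.

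Now set $W=Q$, draw $Z$ from $Q$, and draw $Y$ from $\kappa(\cdot\mid Z)$. Then $(Z,Y)\sim P$ and $(U,W)$ is a mask. By (6), $J(Z;W)\le\Lambda$.

Exact masks have zero gains. Applying the result to a minimizing sequence of masks proves the last claim. ∎

### A.3 Proof of Lemma 4.8

Let $f_i(Z)=\mathbb E[\mathbf e_{[Y]_i}\mid Z]$, which also equals $\mathbb E[\mathbf e_{[Y]_i}\mid X]$. Fix $j\in S$. Since $j$ is significant and the quantizers generate the Borel sets, there is $i=i_j$ with
$$\eta_j:=\mathbb E\|f_i(Z)-\mathbb E[f_i(Z)\mid Z_{-j}]\|^2>0.$$
Let $u(Z_{-j},V)$ be a simplex-valued version of $\mathbb E[f_i(Z)\mid X_{-j}]$. Under the product law $\mu\otimes P_V$, the quantity $\|f_i-u\|^2$ has mean at least $\eta_j$, and it is at most 2. So the event $\{\|f_i-u\|^2\ge\eta_j/2\}$ has product probability at least $\eta_j/4$. By (4), its true probability is at least $e^{-4(\Lambda+1)/\eta_j}$. Therefore
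$$R([Y]_i\mid X_{-j})-R([Y]_i\mid Z)=\mathbb E\|f_i-u\|^2\ge\beta_j:=\frac{\eta_j}2e^{-4(\Lambda+1)/\eta_j}.$$

Put $\beta=\frac12\min_j2^{-i_j}\beta_j$ and $\Phi_n^*=\sum_{i\le n}2^{-i}R([Y]_i\mid Z)$. Every term of $\Phi_n(A)$ is at least the corresponding term of $\Phi_n^*$. If $A$ omits some $j\in S$ and $n\ge i_j$, it follows that $\Phi_n(A)\ge\Phi_n^*+2\beta$.

On the other hand, martingale convergence gives $R([Y]_i\mid[Z]_n)\to R([Y]_i\mid Z)$ for each $i$. By dominated convergence, $\Phi_n(S)-\Phi_n^*\to0$. This sequence depends only on $P$, which proves the lemma. ∎

### A.4 Proof of Lemma 4.9

Take $m=1$ and condition on $(\Xi,\sigma)$. Subscripts 0 and 1 on probabilities and expectations denote the null and planted experiments. The protocol is now deterministic, so the inputs that produce a transcript $\pi$ form a product set $A_1\times\dots\times A_M$.

Each $\mathbf X_m$ has the same law in both experiments. For $\pi$ with $\Pr_0(\pi)>0$, define
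$$\alpha_m=\Pr(\mathbf X_m\in A_m),\qquad a_m=\frac{\Pr(\mathbf X_m\in A_m\mid\mathbf X_{m,\sigma_m})}{\alpha_m},\qquad u=\Big(1-\prod_{m\ge2}a_m\Big)_+.$$
Then $\Pr_0(\pi)=\prod_m\alpha_m$. Integrate out the unplanted blocks, which are independent of everything else. For every measurable set $E$, this gives
$$\Pr\nolimits_0(\pi,\mathbf X_1\in E)-\Pr\nolimits_1(\pi,\mathbf X_1\in E)=\Big(\prod_{m\ge2}\alpha_m\Big)\,\mathbb E_1\Big[\mathbf 1\{\mathbf X_1\in E\cap A_1\}\Big(1-\prod_{m\ge2}a_m\Big)\Big]\le\Pr\nolimits_0(\pi)\,\mathbb E_1[a_1u].$$
If $\Pr_0(\pi)=0$, the left side is at most zero.

Since $0\le u\le1$ and $u\le\sum_{m\ge2}(1-a_m)_+$, we have
$$a_1u\le(a_1-1)_++\sum_{m\ge2}(1-a_m)_+.$$
Each term on the right involves only one block, so its mean does not depend on the coupling. In the null experiment, $a_m$ is the density with respect to $\nu_m$ of the law of $\mathbf X_{m,\sigma_m}$ given $\Pi=\pi$. Hence $\mathbb E(a_m-1)_+$ and $\mathbb E(1-a_m)_+$ both equal the total variation distance between that conditional law and $\nu_m$.

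Sum over $\pi$, allowing $E$ to depend on $\pi$. By the inequalities of Pinsker and Jensen, the distance between the two laws of $(\Pi,\mathbf X_1)$ is at most
$$\sum_m\sqrt{I_0(\Pi;\mathbf X_{m,\sigma_m})/2},$$
where $I_0$ is mutual information in the null experiment, given the fixed value of $\Xi$.

In that experiment the blocks are independent, and their law does not depend on $\sigma$. So $\sum_{m,i}I_0(\Pi;\mathbf X_{m,i})$ is at most the entropy of $\Pi$, which is at most $B$. Averaging over $\sigma$ and applying Cauchy–Schwarz gives
$$\frac1p\sum_{m,i}\sqrt{I_0(\Pi;\mathbf X_{m,i})/2}\le\sqrt{\frac{MB}{2p}}.$$
Averaging over $\Xi$ completes the proof. ∎

## Appendix B. Proof of Theorem 4.4

### B.1 Upper Bounds

Let $\Lambda<\Lambda^*(P)$. By Lemma 4.7, pairs $(U_n,W_n)$ with the properties listed there exist for only finitely many $n$. Choose $n_0$ larger than all of these, and large enough that $n_0\ge n_1$ and $\tau_{n_0}<\beta$ in Lemma 4.8. Fix $n\ge n_0$.

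There are at most $(Md+1)^s$ targets $T_U$ with $|U|<s$, and at most $M(d+1)^s$ tests. So (3) holds with $N=O(\log(d/\delta))$, and (2) gives the claimed cost. We work on the event of Lemma 4.6.

Let $U\subsetneq S$ be a node, and let $W$ be the output of its run. Suppose that no accepted test reads a feature of $S\setminus U$. The tests also avoid $U$, so $W$ is a function of $V$. Hence $W\perp Y\mid Z$ and $J(Z;W)\le\Lambda$. For every $m$, the map $[Z_{S_m\setminus U}]_n$ is either constant or an allowed test, so its gain is at most $2\tau_n$. This contradicts the choice of $n_0$.

Therefore $U$ has a child $U\cup\{j\}\subseteq S$. By induction, $S$ is a node.

For any set $A$ of size $s$ and any $j\in A$, the pair $([Y]_n,[X_A]_n)$ is a function of the target $T_{A\setminus\{j\}}$ and the test $[X_{\{j\}}]_n$. Part 1 of Lemma 4.6 gives $|\hat\Phi_n(A)-\Phi_n(A)|\le\tau_n/2$. By Lemma 4.8, $S$ is the unique minimizer of $\hat\Phi_n$ among all sets of size $s$. So the protocol outputs $S$.

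The preceding paragraph needs only $n\ge n_1$ and $\tau_n<\beta$, and so applies for every finite $\Lambda$. Writing all quantized data and minimizing $\hat\Phi_n$ thus gives the bound $O(d\log d)$ in part (ii).

### B.2 Lower Bounds

Let $p=\lfloor d/s\rfloor$. Given $U\subsetneq S$, a variable $W$ with $W\perp Y\mid Z$, and $\sigma\in[p]^M$, define an instance as follows. Draw $(Z,Y,W)$. Party $m$ stores $Z_{S_m\cap U}$ at fixed positions, followed by $p$ blocks of length $|S_m\setminus U|$.

- Block $\sigma_m$ is $Z_{S_m\setminus U}$.
- The other blocks are drawn from the law of $Z_{S_m\setminus U}$ given $W$. Given $W$, all such decoys are independent of each other and of $(Z,Y)$.
- Unused positions hold independent uniform noise on $(0,1)$.

The spurious features satisfy $V\perp(Z,Y)\mid W$. Hence $V\perp Y\mid Z$ and $J(Z;V)\le J(Z;W)$. We choose $\sigma$ uniformly at random, once for all samples.

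*The logarithmic bound.* Take $U=\emptyset$ and $W$ constant, so the instance lies in $\mathcal D_d(P,0)$. Consider a party with $S_m\ne\emptyset$. Its data are independent of $\sigma_m$. For fixed data and coins, it has at most $2^B$ possible outputs, one for each transcript. It therefore succeeds with probability at most $2^B/p$. This gives $B\ge\log_2(2p/3)$ for every $\Lambda$.

*The linear bound.* Let $\Lambda\ge\Lambda^*(P)$. By Lemma 4.7, we may take $(U,W)$ to be a mask with $J(Z;W)\le\Lambda$. Let $\Xi$ consist of the coins, the padding noise, and $(W,Y,Z_U)$ for all $N$ samples. Let $\mathbf X_{m,i}$ collect block $i$ of party $m$ over all samples.

By the mask property, the true block and the decoy blocks of party $m$ have the same conditional law given $\Xi$, namely
$$\nu_m=\bigotimes_{t=1}^N\operatorname{Law}\big(Z_{S_m\setminus U}\mid W=W^{(t)}\big).$$
The instance is therefore the planted experiment of Lemma 4.9.

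Choose $j\in S\setminus U$, held by party $m$. Designate the coordinate corresponding to $j$ in each of that party's blocks. Let $F\subseteq[p]$ index the designated features that the party keeps. It is a function of $(\Xi,\Pi,\mathbf X_m)$, and in the null experiment it is independent of $\sigma_m$. Lemma 4.9 gives
$$\Pr\nolimits_1(F=\{\sigma_m\})\le\frac1p+\sqrt{\frac{MB}{2p}}.$$
For $p\ge6$, success probability $2/3$ forces $B\ge p/(2M)$.

Finally, $\mathbf 1\{\sigma_m\in F\}-|F|/p$ lies in $[-1,1]$ and has null mean zero. Its planted mean is therefore at most $\sqrt{2MB/p}$. ∎

## Appendix C. Proof of Theorem 4.5

### C.1 A Variance Inequality

For an integer $n\ge1$, let $\bar H_m=\lfloor nH_m\rfloor/n$, taken coordinatewise. For a law $Q$ of $H$, put $v_m(Q)=\operatorname{Var}_Q(\mathbb E_Q[g\mid\bar H_m])$.

**Lemma C.1.** *If $g$ does not conceal, then for every $\varepsilon\in(0,1)$ there are $n$ and $K\ge1$ such that*
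$$\operatorname{Var}_Q(g)\le\frac\varepsilon2+K\sum_mv_m(Q)\qquad\text{for all }Q.\tag{7}$$
*The linear head does not conceal, and it satisfies (7) with $n=\lceil4M\sqrt k/\varepsilon\rceil$ and $K=Mk(b+1)^2/\varepsilon$.*

*Proof.* Suppose that for every $n$, some $Q_n$ violates (7) with $K=n$. Since $\operatorname{Var}_{Q_n}(g)\le1$, we have $v_m(Q_n)<1/n$ and $\operatorname{Var}_{Q_n}(g)>\varepsilon/2$. By compactness, a subsequence converges weakly to a law $Q$, and $\operatorname{Var}_Q(g)\ge\varepsilon/2$.

A continuous real function $\varphi$ on $\mathcal E_m$ is uniformly within $o(1)$ of a function of $\bar H_m$. Thus
$$\|\operatorname{Cov}_{Q_n}(g,\varphi(H_m))\|\le\|\varphi\|_\infty n^{-1/2}+o(1).$$
In the limit, $\operatorname{Cov}_Q(g,\varphi(H_m))=0$ for every continuous $\varphi$. So $\mathbb E_Q[g\mid H_m]$ is constant for every $m$, and $g$ conceals.

Softmax is the gradient of a convex function whose Hessian is at most the identity. It is therefore cocoercive:
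$$\|\operatorname{softmax}(x)-\operatorname{softmax}(x')\|^2\le\langle\operatorname{softmax}(x)-\operatorname{softmax}(x'),x-x'\rangle.$$
Applying this to two independent draws from $Q$ gives
$$\operatorname{Var}_Q(g)\le\sum_m\mathbb E_Q\langle g-\mathbb E_Qg,\,H_m\rangle.\tag{8}$$
The right side vanishes if every $\mathbb E_Q[g\mid H_m]$ is constant, so the linear head does not conceal.

We have $\|H_m-\bar H_m\|\le\sqrt k/n$ and $\|\bar H_m\|\le(b+1)\sqrt k$. The $m$-th term of (8) is thus at most
$$\frac{\sqrt k}n+(b+1)\sqrt{k\,v_m(Q)}\le\frac\varepsilon{4M}+\frac\varepsilon{4M}+Kv_m(Q).$$
Summing over $m$ gives (7). ∎

### C.2 Proof of Part (i)

Take $n$ and $K$ from Lemma C.1, and set $\tau=\varepsilon/(6KM)$. The server writes the labels. The parties run Screen with target $Y$ and tests $\mathcal C_m=\{\lfloor nh\rfloor/n:h\in\mathcal H_m\}$.

Let $q_0$ bound the number of values of one quantized coordinate, so that $q=q_0^\ell$. Sauer's lemma, applied to pairs of a point and a threshold, gives $\Gamma\le M(2Nq_0+1)^{\ell D}$. Hence (3) holds for the stated $N$ if $C$ is large enough. The cost is $O(N\log k+L(M+N\log q))$ bits. For the linear head with fixed $k$, the quantities $1/\tau$, $L$, $q$ and $r$ are polynomial in $Mb/\varepsilon$, and so is $C$.

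We work on the event of Lemma 4.6. Apply (7) to the conditional law of $H$ given $W$, and average over $W$. Since $W$ and $\bar H_m$ are functions of $X$, we have $\mathbb E[g(H)\mid W,\bar H_m]=\mathbb E[\mathbf e_Y\mid W,\bar H_m]$. The average of $v_m$ is therefore $G(Y;\bar H_m\mid W)$. This is at most $2\tau$, because $\bar H_m$ is an allowed test. Thus
$$R(Y\mid W)-R(Y\mid X)=\mathbb E\operatorname{Var}(g(H)\mid W)\le\frac\varepsilon2+2KM\tau=\frac{5\varepsilon}6.\tag{9}$$
By part 3 of Lemma 4.6, the predictor $\hat f=\hat{\mathbb E}[\mathbf e_Y\mid W]$ satisfies
$$\mathbb E\|\hat f-g(H)\|^2=\mathbb E\|\mathbf e_Y-\hat f\|^2-R(Y\mid X)\le\frac{5\varepsilon}6+\tau\le\varepsilon.$$
It depends on at most $L$ tests. So it reads a set $F$ of at most $sL$ features and takes at most $L\lceil\log_2q\rceil$ bits to evaluate.

Now assume the gap condition. Then $S\subseteq F$, since otherwise $W$ would be a function of $X_{-j}$ for some $j\in S$, contradicting (9). For each $j\in F$, rerun Screen without the local models that read $j$, and call the output $W^{(j)}$. Only the owner of $j$ needs to know its index.

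- If $j\notin S$, the true local models are still allowed. Then (9) applies to $W^{(j)}$, and $R(Y\mid W^{(j)})-R(Y\mid W)\le\varepsilon$.
- If $j\in S$, then $W^{(j)}$ is a function of $X_{-j}$, and the same difference is at least $3\varepsilon$.

The empirical difference is public and is accurate to within $\tau<\varepsilon$. Keeping the features for which it exceeds $2\varepsilon$ recovers $S$. There are at most $sL+1$ runs, which gives the stated cost for large enough $C$. ∎

### C.3 Proof of Part (ii)

Give party $m$ a list of $p$ blocks with values in $\mathcal E_m$, padded with constants. Let $\mathcal H_m$ consist of the $p$ block projections, so $D\le\log_2p$. Draw $H\sim Q$, and draw $Y$ from $g(H)$. Place $H_m$ in block $\sigma_m$, and fill the other blocks with independent draws from the $m$-th marginal of $Q$. Choose $\sigma$ uniformly at random, once for all samples.

Because $g$ conceals under $Q$, the label is independent of each single $H_m$. Treat the fresh sample as sample $N+1$, and let $\Xi$ contain the coins and all $N+1$ labels. This is the planted experiment of Lemma 4.9.

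In the null experiment, the features are independent of all labels. The protocol does not read the fresh label $Y$, so its prediction is independent of $Y$. Hence
$$\mathbb E_0\|\mathbf e_Y-\hat f\|^2\ge\operatorname{Var}(\mathbf e_Y)=R(Y\mid H)+v.$$
In the planted experiment, the expected loss equals $R(Y\mid H)+\mathbb E_1\|\hat f-g(H)\|^2$.

The loss lies in $[0,2]$, and it is a function of $\Xi$, $\Pi$ and the data of at most one party. By Lemma 4.9, the two expected losses differ by at most $\sqrt{2MB/p}$. This proves the bound on average over $\sigma$, and hence for some $\sigma$. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Proposition 5.1

If $J(Z;W)<\infty$, then the law of $Z$ given $W=w$ has the same null sets as $\mu$, for almost every $w$. We use this in (a) and (c).

**(a)** Suppose $(U,W)$ is a mask with $J(Z;W)<\infty$. Let $f(Z)$ be the conditional mean of $Y$ in the regression case, and of $\mathbf e_Y$ in the softmax case. Given $(W,Z_U)$, the label is independent of each $Z_{S_m}$. So $f(Z)$ is conditionally uncorrelated with each $h_m(Z_{S_m})$.

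Inequality (8) holds for square-integrable embeddings, and its analogue for regression is an identity. It gives $\operatorname{Var}(f(Z)\mid W,Z_U)=0$. Fixing a typical $w$ shows that $f$ is $\mu$-almost surely a function of $Z_U$. Since $f(Z)$ determines the law of $Y$ given $Z$, no feature in $S\setminus U$ is significant. This is a contradiction.

**(b)** The variable $Z_1+Z_2 \bmod 1$ is uniform and independent of each single $Z_m$. So $U=\emptyset$ and a constant $W$ form a mask.

**(c)** Let $\psi(t)=\sqrt t\operatorname{artanh}\sqrt t=\sum_{i\ge1}t^i/(2i-1)$, which is increasing and convex. Suppose $A_1$ and $Z_3$ are independent given $W$, with conditional means $a$ and $a'$. Let $Q_W$ and $\bar Q$ be their conditional and unconditional joint laws. Since $\mathbb EQ_W=\bar Q$ and $\bar Q$ has uniform marginals,
$$J((A_1,Z_3);W)=\mathbb E\sum_x(Q_W(x)-\bar Q(x))\ln Q_W(x)=\mathbb E[\psi(a^2)+\psi(a'^2)].\tag{10}$$

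For the upper bound, let $W$ be a uniform sign. Given $W$, draw $A_1$ and $Z_3$ independently with mean $\sqrt\rho\,W$. Keep $A_2,Z_2,\xi$ independent of these. The product $A_2Z_2$ is independent of each of its factors, so $(\{3\},W)$ is a mask. By (10), $J(Z;W)=2\psi(\rho)$.

For the lower bound, let $(U,W)$ be any mask with $J(Z;W)<\infty$. The noise is independent of $(Z,W)$ and its characteristic function does not vanish. So the mask property also holds with $Y$ replaced by $2Z_3+A_2Z_2$, and this variable determines $(Z_3,A_2Z_2)$. Given $W$, each of the following cases makes a sign independent of itself, which contradicts full support.

- If $3\notin U$, the sign is $Z_3$.
- If $U=\{1,3\}$, the sign is $Z_2$.
- If $U=\{2,3\}$, the sign is $A_2$.

Hence $U=\{3\}$, so $A_1\perp Z_3\mid W$ and $\mathbb E[aa']=\rho$. Data processing, (10) and Jensen's inequality give
$$J(Z;W)\ge2\psi\big(\mathbb E[a^2+a'^2]/2\big)\ge2\psi(\rho).$$

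**(d)** Write $g_z=\Pr(Y=1\mid Z=z)$ for $z\in\{0,1\}^2$. Take four distinct values in $(0,1)$ with $\min(g_{00},g_{11})>\max(g_{01},g_{10})$. For $c$ strictly between these two numbers, let $Q_c(z)\propto1/|g_z-c|$. The matrix $Q_c(z)(g_z-c)$ has zero row and column sums. So under $Q_c$, the label is independent of each single feature.

For four distinct values of $c$, the vectors $Q_c$ are linearly independent, because they form a Cauchy matrix up to row and column scalings. Every $\mu$ in the interior of their convex hull has a mask with $U=\emptyset$ and $W$ the mixture index. Each $Q_c$ has full support, so $\Lambda^*<\infty$. These conditions are open in $(\mu,g)$.

If $\Lambda^*=0$, then Lemma 4.7 gives a mask with $W$ independent of $(Z,Y)$. Significance forces $U=\emptyset$, so $Y\perp Z_1$. This is a nontrivial polynomial equation in $(\mu,g)$. Removing its solutions leaves a nonempty open set. ∎

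### D.2 Proof of Proposition 5.2

The argument uses the classical separation criterion for threshold functions (Elgot, 1961).

Suppose all the sets $\{g_1>c\}$ have the stated form, and that $g$ conceals under $Q$. Let $c=\mathbb E_Qg_1$, and let $u=\sum_mu_m$ represent $\{g_1>c\}$. Concealment gives $\mathbb E_Q[(g_1-c)u]=0$. But $(g_1-c)u\ge0$ everywhere, and the inequality is strict on $\{g_1>c\}$, which has positive probability. This is a contradiction.

Conversely, suppose some set $\{g_1>c\}$ does not have the stated form. Encode each $h$ by concatenating the one-hot vectors of its components. The set and its complement are nonempty and cannot be strictly separated by a hyperplane, so their convex hulls meet. Thus there are laws $Q_+$ on the set and $Q_-$ on its complement with the same marginals.

Increase $c$ slightly, without changing the set, so that $g_1<c$ on the complement. Put $Q\propto(Q_++Q_-)/|g_1-c|$. The signed measure $(g_1-c)Q$ is proportional to $Q_+-Q_-$, so all its marginals vanish. Hence $\mathbb E_Q[g_1\mid H_m]=c$ for every $m$, while $\operatorname{Var}_Q(g)>0$. So $g$ conceals. ∎
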